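# The Communication Cost of One-Sided Smoothness in Decentralized Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centralized gradient descent finds a point with $\|\nabla f\|^2\le\epsilon$ in $\mathcal O(L\Delta/\epsilon)$ steps, where $\Delta$ is the initial gap and $L$ bounds the curvature from above only. This paper determines the communication a network needs when its local objectives satisfy the same one-sided bound. On every connected graph, the answer is $L\Delta/\epsilon$ times the smallest diameter that remains after discarding a fraction $\Theta(\epsilon/\zeta^2)$ of the nodes, where $\zeta$ measures data heterogeneity. The lower bound covers all randomized first-order methods and any dimension-independent budget of local updates. Thus no dimension-free guarantee in terms of the spectral gap alone is possible, even when $\zeta^2=\mathcal O(\epsilon)$. If the local curvature is also at least $-\ell$, the worst-case complexity over $n$-node networks with inverse spectral gap $\chi$ is $\Theta\big((L\Delta/\epsilon)\sqrt\chi\log\min\{n/\sqrt\chi,2\ell/L\}\big)$ for small $\epsilon$. It is attained by the better of gradient tracking and exact averaging. For Lipschitz objectives, a randomly perturbed gossip method replaces $n$ and $\ell$ by a logarithm of the dimension, which is also necessary.

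## I. Introduction

In decentralized learning, $n$ nodes exchange messages over a graph to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

and node $i$ can query only $f_i$. On one machine, the nonconvex analysis of stochastic gradient descent (SGD) [2] uses smoothness only through the descent inequality. Its local version is

$$f_i(x')\le f_i(x)+\langle\nabla f_i(x),x'-x\rangle+\tfrac L2\|x'-x\|^2.\tag{2}$$

For convex functions, (2) makes the gradient $L$-Lipschitz. For nonconvex functions it permits arbitrarily large negative curvature. Mixture likelihoods and other soft minima of smooth losses satisfy (2) with a constant that can be far below the Lipschitz constant of their gradient.

Huang *et al.* [1] state the guarantees of their flexible gradient tracking method, FlexGT, under (2) alone. (We read the $\nabla f$ in their Assumption 2 as $\nabla f_i$.) Their proof uses Lipschitz gradients. This suggests a question: *does a network need the lower curvature bound that a single machine can do without, and what does its absence cost?*

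### A. Literature Review

For $L$-Lipschitz local gradients, the worst-case communication complexity is $\tilde\Theta(\sqrt\chi L\Delta/\epsilon)$ [3]–[5]. The lower bounds split a chain function between distant groups of nodes, following [6], [7]. Under heterogeneity $\zeta$, Patel *et al.* [8] proved a lower bound of $\Omega(\min\{\zeta^2,L\Delta\}/\epsilon)$ server rounds for zero-respecting methods.

The closest result is due to Tyurin and Richtárik [9]. They showed that zero-respecting methods need the graph diameter times $L\Delta/\epsilon$ when only the average $f$ is smooth. In their setting, both the local curvature and the heterogeneity are unrestricted. Hong *et al.* [10] showed that standard decentralized methods can diverge without Lipschitz local gradients. For strongly convex averages, repeated gossip is known to confine local smoothness constants to logarithms [11].

**Table I. Communication complexity of Problem (1)**

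| Reference | Local curvature | Heterogeneity | Network | Complexity |
|---|---|---|---|---|
| [3]–[5] | $[-L,L]$ | unrestricted | worst case | $\tilde\Theta(\sqrt\chi L\Delta/\epsilon)$ |
| [8] | $[-L,L]$ | $\zeta$ | server | $\Omega(\min\{\zeta^2,L\Delta\}/\epsilon)$ |
| [9] | unrestricted | unrestricted | every graph | $\Theta(\mathrm{diam}\cdot L\Delta/\epsilon)$ |
| Theorem 1 | at most $L$ | $\zeta$ | every graph | $\Theta(D_{\mathcal G}(\Theta(\epsilon/\zeta^2))L\Delta/\epsilon)$ |
| Corollary 1 | $[-\ell,L]$ | $\zeta$, with $\epsilon$ small | worst case | $\Theta(\sqrt\chi\log\min\{n/\sqrt\chi,2\ell/L\}\,L\Delta/\epsilon)$ |

Our proofs borrow several devices. Random rotation and radial truncation come from [12]. Confining the perturbation to the front of a chain is an idea that [13] used for gradient noise. Hiding the minimum of a scalar convex function in nested intervals is classical; see [14] for its use with small subgradients. Shared Gaussian perturbations appear in [15].

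### B. Contributions

- We characterize the communication complexity under (2) on every graph (Theorem 1). The main new ingredient is a chain that advances only when information from distant nodes meets, although all local gradients can stay within $\mathcal O(\sqrt\epsilon)$ of one another.
- We show that negative curvature $-\ell$ costs a factor of order $\log(\ell/L)$ in communication, until exact averaging becomes cheaper (Theorem 2 and Corollary 1). The lower bound also strengthens [8] in the standard case $\ell=L$.
- We give a gossip method for Lipschitz objectives that needs no lower curvature bound and whose logarithmic dependence on the dimension is optimal (Theorem 3).

### C. Paper Organization

Section II gives the model and the algorithms. Section III states the results, Section IV proves them, and Section V works out examples. Section VI concludes. Two supporting lemmas are in the Appendix.

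### D. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\mathbf J=\mathbf 1\mathbf 1^\top/n$, and $(a)_+=\max\{a,0\}$. A matrix $\mathbf x\in\mathbb R^{n\times p}$ has average row $\bar x$ and disagreement $\tilde{\mathbf x}=\mathbf x-\mathbf J\mathbf x$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation and Algorithm Design

The nodes form a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with distance $d(i,j)$.

### A. Assumptions and Definitions

**Assumption 1 (Curvature).** Each $f_i$ is differentiable and has curvature in $[-\ell,L]$, where $0<L\le\ell\le\infty$. That is, for all $x,x'$,

$$-\tfrac\ell2\|x'-x\|^2\le f_i(x')-f_i(x)-\langle\nabla f_i(x),x'-x\rangle\le\tfrac L2\|x'-x\|^2.$$

In addition, $f(0)-\inf f\le\Delta$.

The case $\ell=\infty$ is (2). For finite $\ell$, each $\nabla f_i$ is $\ell$-Lipschitz.

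**Assumption 2 (Heterogeneity).** For some $\zeta\le\infty$ and all $x$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 3 (Bounded variance).** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 4 (Graph connectivity).** The graph supports a symmetric doubly stochastic matrix $W$ with $\|W-\mathbf J\|_2\le\rho$, where $\rho\in[1/2,1)$. We set $\chi=1/(1-\rho)$.

The parameter $\rho_W$ of [1] corresponds to $\rho^2$.

**Definition 1 (Communication complexity).** A $(T,Q)$-algorithm runs at times $\tau=0,\dots,T$. At each time, every node $i$ makes at most $Q$ adaptive queries of $(f_i,\nabla f_i)$. Between consecutive times, nodes send arbitrary messages to their neighbors. The nodes know the graph and share a random seed. The output $\hat x$ may depend on the seed and on all answers at all nodes.

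We let $\mathsf C_{\mathcal G}$ be the least $T$ for which there is a finite $Q$ such that, in every dimension, some $(T,Q)$-algorithm achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ under Assumptions 1 and 2.

Exact gradients satisfy Assumption 3, so lower bounds on $\mathsf C_{\mathcal G}$ hold for every $\sigma$.

**Definition 2 (Partial diameter [16]).** For $m\ge0$,

$$D_{\mathcal G}(m)=\min\Big\{\max_{i,j\in S}d(i,j):\ \emptyset\ne S\subseteq\mathcal V,\ |S|\ge(1-m)n\Big\}.$$

It equals the diameter when $m<1/n$.

### B. Algorithms

We use Chebyshev gossip [7], $\bar W=T_\alpha(W/\rho)/T_\alpha(1/\rho)$, where $T_\alpha$ is the Chebyshev polynomial of degree $\alpha$. One multiplication takes $\alpha$ communication steps, and

$$\bar W\mathbf J=\mathbf J\bar W=\mathbf J,\qquad \bar\rho:=\|\bar W-\mathbf J\|_2\le2e^{-\alpha/\sqrt\chi}.\tag{3}$$

Each method below starts at $0$ and runs $K$ rounds. In round $k$, the nodes draw $\beta$ stochastic gradients at their snapshot points. Let $G_k$ stack the first samples and $\hat G_k$ the sample means. The output is the average snapshot of a uniformly random round.

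**Trimmed SGD.** Fix $S\subseteq\mathcal V$ and a root in $S$. The root sends the snapshot $x_k$ to $S$ along a shortest-path tree. It collects the mean of the rows of $\hat G_k$ indexed by $S$ and takes a step of size $1/L$.

**FlexGT [1].** With snapshots $\mathbf x_k$ and stepsize $1/(\beta L)$, the recursion is

$$\mathbf x_{k+1}=\bar W\big(\mathbf x_k-\tfrac1L(\mathbf y_k+\hat G_k-G_k)\big),\qquad \mathbf y_{k+1}=\bar W(\mathbf y_k+G_{k+1}-G_k).\tag{4}$$

We allow any initialization with $\mathbf J\mathbf y_0=\mathbf JG_0$.

**Perturbed-snapshot gossip.** All nodes draw the same $\nu_k\sim\mathcal N(0,\varsigma^2\mathbf I)$ and use snapshots $\mathbf z_k$:

$$\mathbf z_k=\mathbf x_k+\mathbf 1\nu_k^\top,\qquad \mathbf x_{k+1}=\bar W\big(\mathbf z_k-\tfrac1L\hat G_k\big).\tag{5}$$

## III. Main Results

### A. Complexity Under the Descent Inequality Alone

**Theorem 1.** *Let $\ell=\infty$, $L\Delta\ge C\epsilon$ and $\zeta^2\ge\epsilon$. On every connected graph,*

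$$c\,\frac{L\Delta}{\epsilon}\,D_{\mathcal G}\Big(\frac{C\epsilon}{\zeta^2}\Big)\ \le\ \mathsf C_{\mathcal G}\ \le\ C\,\frac{L\Delta}{\epsilon}\,D_{\mathcal G}\Big(\frac{\epsilon}{8\zeta^2}\Big).$$

*Under Assumption 3, trimmed SGD attains the upper bound with $\mathcal O\big(L\Delta/\epsilon+L\Delta\sigma^2/(n\epsilon^2)\big)$ gradients per node.*

*Proof.* See Section IV-B.

**Remark 1.** On a bounded-degree expander, $\chi=\mathcal O(1)$ but $D_{\mathcal G}(1/2)=\Theta(\log n)$. The corresponding hard instance satisfies $\|\nabla f_i-\nabla f\|^2\le C\epsilon$ at every node and every point. If this bound were $\epsilon/2$, one node could solve the problem alone, by Lemma 1 below. A constant factor in heterogeneity therefore separates no communication from the cost of exact averaging at every step.

### B. The Price of Negative Curvature

**Theorem 2.** *Let $\ell<\infty$.*

***i) Lower bound:*** *Let $A,B\subseteq\mathcal V$ be disjoint sets of at least $mn>0$ nodes each, and let $L'=\min\{L,m\ell\}$. If $\zeta^2\ge C\epsilon/m$ and $L'\Delta\ge C\epsilon$, then*

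$$\mathsf C_{\mathcal G}\ge c\,\frac{L'\Delta}{\epsilon}\,d(A,B).$$

***ii) Upper bound:*** *Suppose Assumptions 1 and 3 hold. Let $\bar W$ be any matrix with $\bar W\mathbf J=\mathbf J\bar W=\mathbf J$ and $\theta:=\|\bar W-\mathbf J\|_2\,\ell/L\le1/8$. Then FlexGT satisfies*

$$\sqrt{\mathbb E\|\nabla f(\hat x)\|^2}\le2\sqrt{\frac{L\Delta}{K}}+\frac{2\sigma}{\sqrt{n\beta}}+3\theta\bigg(\sigma+\sqrt{\frac{\mathbb E\|\tilde{\mathbf y}_0\|^2}{nK}}\bigg).\tag{6}$$

*Proof.* See Section IV-C.

**Corollary 1.** *Let $\mathsf C^*$ be the maximum of $\mathsf C_{\mathcal G}$ over $n$-node graphs satisfying Assumption 4. Suppose $n\ge C\sqrt\chi$ and $L\Delta\ge C\epsilon$, and set $\kappa=\min\{n/\sqrt\chi,\,2\ell/L\}$. Then*

$$\mathsf C^*=\Theta\Big(\frac{L\Delta}{\epsilon}\sqrt\chi\,\log\kappa\Big)$$

*in each of the following cases:*

*i) $\ell=\infty$ and $\zeta^2\ge C\epsilon$;*

*ii) $\ell<\infty$, $\zeta^2\ge C\kappa\epsilon$ and $L\Delta\ge\epsilon\log n$.*

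*Proof.* See Section IV-D.

**Remark 2.** Under (2) alone, [1, Corollary 1(iii)] with $\sigma=0$ would give $\mathcal O((L\Delta+\zeta^2)/\epsilon)$ communications for fixed $\chi$, uniformly in $n$. Corollary 1(i) shows that no algorithm achieves this, so that result must be read with Lipschitz gradients. So read, it scales linearly with $\ell$. By (3) and (6), logarithmically many additional gossip steps replace $\ell$ by $L$ in both the number of rounds and the computation.

**Remark 3.** For $\ell=L$ on a complete graph with $n\ge2$, Theorem 2(i) gives $\Omega(L\Delta/\epsilon)$ rounds as soon as $\zeta^2\ge C\epsilon$. The bound of [8] reaches this order only when $\zeta^2=\Omega(L\Delta)$.

### C. The Role of the Dimension

**Theorem 3.** *Suppose Assumptions 1, 3 and 4 hold with $\ell=\infty$, and each $f_i$ is $M$-Lipschitz with $M^2\ge\epsilon$. Run (5) with $\varsigma^2=\epsilon/(4L^2p)$, $K\ge8L\Delta/\epsilon$, $\beta\ge4\sigma^2/(n\epsilon)$ and*

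$$\alpha\ge\sqrt\chi\,\ln\frac{128\,p\,(M+\sigma)^3}{\epsilon^{3/2}}.$$

*Then $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.*

*Proof.* See Section IV-E.

**Remark 4.** This communication cost is independent of $n$ and $\ell$, and its factor $\log p$ cannot be removed. The hard instances for Corollary 1(i) have $M^2=\mathcal O(L\Delta)$ and dimension polynomial in $n$, $Q$ and $L\Delta/\epsilon$. When $\chi$, $Q$ and $L\Delta/\epsilon$ are at most $n$, they force $\Omega((L\Delta/\epsilon)\sqrt\chi\log p)$ communications.

## IV. Complexity Analysis

**Proof sketch.** The hard instance is a chain of $N$ links. Once link $k-1$ is active, each *sender* reveals a vector associated with link $k$. A *listener* activates link $k$ when it is queried away from the span of the vectors of nearby senders, which requires a message from far away. At a nearly stationary point, however, at least half of the listeners are triggered, so the chain cannot stop early. Senders and listeners contribute concave terms, which cost nothing in (2). A maximum over the links keeps their gradients bounded independently of $N$, and gate variables steer this maximum to the first inactive link.

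### A. Key Lemmas

All upper bounds rest on one inequality.

**Lemma 1 (Descent).** *Let $x_0=0$, $z_k=x_k+\nu_k$ and $x_{k+1}=z_k-(\nabla f(z_k)+e_k)/L$, where $\nu_k\sim\mathcal N(0,\varsigma^2\mathbf I)$ is independent of the past and $\varsigma\ge0$. Then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(z_k)\|^2\le\frac{2L\Delta}{K}+L^2p\varsigma^2+\frac1K\sum_{k<K}\mathbb E\|e_k\|^2.$$

*Proof.* By (2), $\mathbb Ef(z_k)\le\mathbb Ef(x_k)+Lp\varsigma^2/2$ and $2L(f(x_{k+1})-f(z_k))\le\|e_k\|^2-\|\nabla f(z_k)\|^2$. Sum over $k$. ∎

For the lower bounds, fix an integer $t\ge0$, a set $A$ of senders and a set $B$ of listeners, in one of two settings.

- **Setting P.** Here $A=\mathcal V$, and $B$ is a nonempty union of disjoint pairs of nodes, each pair at distance greater than $2t$. Let $v_j=(1,\mathbf e_j)\in\mathbb R^{1+n}$, with $\mathbf e_j$ the $j$th basis vector, and let $\delta=n^{-1/2}$.
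- **Setting S.** Here $d(A,B)=t+1$. Let $v_j=1\in\mathbb R$ and $\delta=1$.

Put $m=\min\{|A|,|B|\}/n$ and $\mathcal Y_{i,r}=\operatorname{span}\{v_j:j\in A,\ d(i,j)\le r\}$. The variable is $w=(s,y,u)$. It consists of gates $s\in\mathbb R^N$, blocks $y_1,\dots,y_N$ in the space of the $v_j$, and states $u\in\mathbb R^N$. By convention $u_0=4$ and $u_{N+1}=0$. For $j\in A$ and $i\in B$, define

$$\begin{aligned}h_j^A(w)&=\max_{1\le k\le N}\Big\{s_k+12\big(\langle v_j,y_k\rangle+6u_{k-1}-6\big)_+\Big\},\\ h_i^B(w)&=\max_{1\le k\le N}\Big\{s_k+6\big(\operatorname{dist}(y_k,\mathcal Y_{i,t})+u_k-\delta\big)_+\Big\}.\end{aligned}\tag{7}$$

These functions are convex, $75$-Lipschitz and nondecreasing in each $u_k$. Let $H_j^A,H_i^B$ be their Moreau envelopes with parameter $10^{-4}\delta$. The envelopes keep these properties and have $10^4/\delta$-Lipschitz gradients. The gradient of an envelope at $w$ is a subgradient of the original function at a point within $\delta/100$ of $w$.

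Let $\Lambda=10^4$. Fix smooth nondecreasing functions $\Gamma,\Phi,\Psi$ with compactly supported derivatives such that:

- $\Gamma=0$ on $(-\infty,2]$ and $\Gamma=1$ on $[3,\infty)$;
- $\Phi=0$ on $(-\infty,1]$, $\Phi'=1$ on $[2,3]$, and $\Phi'=0$ on $[4,\infty)$;
- $\Psi'\le1$ everywhere and $\Psi'=1$ on $[-1,\Lambda]$.

The part shared by all nodes is

$$g(w)=\sum_{k=1}^N\Big[\Lambda'\Phi(u_k)+3\Gamma(u_{k+1})\Psi(u_k)+\Lambda\,\Gamma(u_{k-1})\big(1-\Gamma(u_k)\big)\Psi(s_k)\Big].$$

The absolute constant $\Lambda'$ is chosen so that $\partial_{u_k}g\ge4$ whenever $u_k\in[2,3]$. Outside this interval $\Gamma'(u_k)=0$, so

$$\partial_{u_k}g=\Lambda'\Phi'(u_k)+3\Gamma(u_{k+1})\Psi'(u_k)\ge0.\tag{8}$$

Each variable occurs in at most three summands. Hence $\|\nabla^2g\|_2\le C$ and $\|\nabla g\|\le C\sqrt N$. Finally, set

$$\varphi_i=g+\frac n{|A|}1_{\{i\in A\}}H_i^A+\frac n{|B|}1_{\{i\in B\}}H_i^B,\qquad \varphi=\frac1n\sum_i\varphi_i.$$

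**Lemma 2 (No early stationary point).** *Suppose $u_N<2$ and, in Setting P, $u\ge0$. Then $\|w-\nabla\varphi(w)\|\ge1/2$.*

*Proof.* Suppose instead that $\|w-\nabla\varphi(w)\|<1/2$. The vector $\nabla\varphi$ is $\nabla g$ plus the average sender gradient plus the average listener gradient. By (7), individual gradients have the following blocks.

| | $s_k$ | $y_k$ | $u_k$ |
|---|---|---|---|
| sender $j$ | in $[0,1]$ | $\lambda v_j$ with $\lambda\in[0,12]$ | in $[0,72]$ |
| listener | in $[0,1]$ | norm at most $6$ | in $[0,6]$ |

*Step 1: all blocks are bounded.* Every contribution to $\partial_{u_k}\varphi$ is nonnegative, so $u_k>-1/2$. The choice of $\Lambda'$ excludes $u_k\in[2,3]$. If $u_k\ge4$, then $\partial_{u_k}\varphi\le81$, so always $u_k\le82$. Since $\|v_j\|\le\sqrt2$ and $\langle v_j,v_{j'}\rangle\ge0$, we also have $\|y_k\|\le24$ and $\langle v_j,y_k\rangle\ge-6.5\sqrt2>-10$.

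*Step 2: the active links form a prefix.* If $u_k<2$ and $u_{k+1}>3$, then (8) gives $\partial_{u_k}\varphi\ge3$, which is impossible. Hence there is $k^*\in\{1,\dots,N\}$ with $u_k>3$ for $k<k^*$ and $u_k<2$ for $k\ge k^*$.

*Step 3: the gates select $k^*$.* For $k\ne k^*$ we have $\partial_{s_k}g=0$, so $s_k<2.5$. Also $s_{k^*}>\Lambda\Psi'(s_{k^*})-1/2$, which forces $s_{k^*}>\Lambda-1/2$. By Step 1, the terms added to $s_k$ in (7) lie in $[0,6300]$. Every maximum in (7) is therefore attained only at $k^*$, throughout the $\delta/100$-neighborhood of $w$.

*Step 4: all senders are active.* We have $\langle v_j,y_{k^*}\rangle+6u_{k^*-1}-6>2$. Thus the $y_{k^*}$ block of every sender gradient is $12v_j$. The first coordinate of $y_{k^*}$ then exceeds $12-6-1/2>5$.

*Step 5: at least half of the listeners are active.* In Setting S, $\mathcal Y_{i,t}=\{0\}$ for $i\in B$, and $|y_{k^*}|+u_{k^*}-1>3$. All listeners are active.

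In Setting P, take a pair $(i,i')$. Let $\varrho$ be the larger of the distances from $y_{k^*}$ to $\mathcal Y_{i,t}$ and $\mathcal Y_{i',t}$. The nearest points have the form $(\mathbf 1^\top a,a)$ and $(\mathbf 1^\top a',a')$. The two balls of radius $t$ are disjoint, so $a$ and $a'$ have disjoint supports. Hence $\|a\|\le\|a-a'\|\le2\varrho$, and

$$5<\varrho+\mathbf 1^\top a\le\varrho+2\varrho\sqrt n\le3\varrho/\delta.$$

Since $u_{k^*}\ge0$, one member of the pair has its positive part in (7) active with margin $2\delta/3$. This margin survives a displacement of $\delta/100$.

In both settings $\partial_{u_{k^*}}\varphi\ge6/2=3$, which contradicts $u_{k^*}<2$. ∎

Write a time $\tau<N(t+1)$ as $\tau=(k-1)(t+1)+r$ with $0\le r\le t$. The *hidden blocks* of node $i$ at time $\tau$ are $u_k,\dots,u_N$, the blocks $y_{k+1},\dots,y_N$, and the component of $y_k$ orthogonal to $\mathcal Y_{i,r}$. Let $P_{i,\tau}$ be the orthogonal projector that sets them to zero.

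**Lemma 3 (Delay).** *If $d(i,j)\le1$, the range of $P_{j,\tau-1}$ lies in that of $P_{i,\tau}$. If every hidden block of $w$ has norm below $\delta/4$, then $\varphi_i(w)=\varphi_i(P_{i,\tau}w)$.*

*Proof.* The first claim follows from $\mathcal Y_{j,r-1}\subseteq\mathcal Y_{i,r}$ when $r\ge1$, and is immediate when $r=0$.

For the second, write $P=P_{i,\tau}$ and first let the hidden blocks have norm below $\delta/2$. Then $\Gamma(u_l)=\Phi(u_l)=0$ for $l\ge k$, so $g(w)=g(Pw)$. If $i\in B$, its positive parts with index $l\ge k$ vanish. If $i\in A$, those with $l>k$ vanish, and the one with $l=k$ depends on $y_k$ only along $v_i\in\mathcal Y_{i,r}$.

Thus each function $h$ in (7) held by node $i$ equals $h\circ P$ on this region. The envelopes of $h$ and $h\circ P$ consequently agree where the hidden blocks have norm below $\delta/4$. The envelope of $h\circ P$ is invariant under $P$, which proves the claim. ∎

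**Lemma 4 (Hard instance).** *There is an absolute constant $C_0$ with the following property. Let $T<N(t+1)$, and let $p$ exceed a fixed polynomial in $n,N,Q,T$. For every $(T,Q)$-algorithm, some instance on $\mathbb R^p$ has*

$$\text{curvature}\le C_0,\qquad f(0)-\inf f\le C_0N,\qquad \zeta^2\le C_0/m,$$

*and satisfies $\|\nabla f(\hat x)\|\ge1/8$ with probability at least $1/2$. Each $f_i$ is $\mathcal O(\sqrt N+1/m)$-Lipschitz. In Setting S, the curvature is also at least $-C_0/m$.*

*Proof.* *Step 1: folding.* Define

$$\hat\varphi_i(s,y,z)=\varphi_i\big(s,y,\vartheta(z_1),\dots,\vartheta(z_N)\big),$$

and let $\hat\varphi$ be the average. In Setting S take $\vartheta(z)=z$. In Setting P take the random function of Lemma 5, a smoothed absolute value, with $\eta=\delta/(16\sqrt N)$ and $J=NQ'$. Here $Q'=nQ(T+1)+1$ counts all queries and the output.

Each $\varphi_i$ is nondecreasing in $u$, and $\vartheta$ is a supremum of affine functions with slopes in $[-1,1]$. So $\hat\varphi_i$ is a supremum of functions with curvature at least $-C$, and it inherits this bound. Lemma 3 also holds for $\hat\varphi_i$, because $|z|<\delta/4$ implies $|\vartheta(z)|<\delta/4$.

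Let $u_k=\vartheta(z_k)$. Then

$$z_k-\partial_{z_k}\hat\varphi=\vartheta'(z_k)\,(u_k-\partial_{u_k}\varphi)+\big(z_k-\vartheta'(z_k)\vartheta(z_k)\big),$$

and the last term has magnitude at most $2\eta$. By Lemma 2, every $w=(s,y,z)$ satisfies

$$|z_N|<1\ \text{ and }\ \min_k|\vartheta'(z_k)|\ge\tfrac12\quad\Longrightarrow\quad\|w-\nabla\hat\varphi(w)\|\ge\tfrac14-2\eta\sqrt N\ge\tfrac18.\tag{9}$$

*Step 2: embedding.* Let $p_0$ be the dimension of $w$, and let $U\in\mathbb R^{p\times p_0}$ be a uniformly random isometry independent of $\vartheta$. Choose $R=C(\sqrt N+1/m)$ to exceed the Lipschitz constants of all $\hat\varphi_i$ by at least one.

Let $\pi:\mathbb R^p\to\mathbb R^p$ be a smooth radial $1$-Lipschitz map. We require that it be the identity on the ball of radius $R$, take values in the ball of radius $2R$, and have a $C/R$-Lipschitz Jacobian. Let $q_R$ be the Huber function, equal to $\|x\|^2/2$ for $\|x\|\le R$ and to $R\|x\|-R^2/2$ otherwise. Set

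$$f_i(x)=q_R(x)-\hat\varphi_i\big(U^\top\pi(x)\big).$$

Composition with $\pi$ changes the curvature bounds by at most $R\cdot C/R$, which gives the stated curvatures. The average $\hat\varphi$ is $C\sqrt N$-Lipschitz, which gives the gap $C_0N$. Apart from a term common to all nodes, $f_i$ is Lipschitz with constant $75n(1_{\{i\in A\}}/|A|+1_{\{i\in B\}}/|B|)$. The mean square of these constants is at most $C_0/m$.

*Step 3: the last link stays hidden.* Fix $\vartheta$ and the seed. Consider an ideal run in which node $i$ at time $\tau$ receives answers from

$$q_R(x)-\hat\varphi_i\big(P_{i,\tau}U^\top\pi(x)\big).$$

By induction and the first claim of Lemma 3, each such query $x$ depends on $U$ only through $UP_{i,\tau}$. Given $UP_{i,\tau}$, the rest of $U$ is a uniform isometry into a space of dimension at least $p-p_0$. Therefore

$$\mathbb E\big\|(\mathbf I-P_{i,\tau})U^\top\pi(x)\big\|^2\le\frac{4R^2p_0}{p-p_0}.$$

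The coordinate $z_N$ is hidden from every node at every time. The same bound thus holds for the $z_N$ coordinate of $U^\top\pi(\hat x)$.

Take $p\ge p_0+256Q'R^2p_0/\delta^2$. By Markov's inequality and a union bound, all these norms are below $\delta/4$ with probability at least $3/4$. On that event, Lemma 3 shows that the ideal and true functions agree near every query. The two runs coincide, and the output has $|z_N|<1$.

*Step 4: conclusion.* In Setting P, fix $U$ and the seed. The whole run, including evaluation at the output, can be simulated with $J$ queries to $\vartheta$. By Lemma 5, the slope condition in (9) holds at $U^\top\pi(\hat x)$ with probability at least $3/4$. In Setting S it always holds.

Both conditions in (9) therefore hold with probability at least $1/2$. If $\|\hat x\|<R$, they give $\|\nabla f(\hat x)\|\ge\|U^\top\nabla f(\hat x)\|\ge1/8$. If $\|\hat x\|\ge R$, then $\|\nabla f(\hat x)\|\ge1$ by the choice of $R$. Averaging yields a fixed pair $(U,\vartheta)$ with the required property. ∎

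We now rescale. For $L'\le L$, replace $f_i(x)$ by

$$\frac{256C_0\epsilon}{L'}\,f_i\Big(\frac{L'x}{16C_0\sqrt\epsilon}\Big),\qquad\text{with }N=\Big\lfloor\frac{L'\Delta}{256C_0^2\epsilon}\Big\rfloor.$$

The new instance has curvature at most $L'$, gap at most $\Delta$, and $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon$. In Setting S its curvature is at least $-L'/m$. Hence

$$\mathsf C_{\mathcal G}\ge c\,(t+1)\,L'\Delta/\epsilon\tag{10}$$

whenever $\zeta^2\ge256C_0\epsilon/m$ and $L'\Delta\ge C\epsilon$, provided that $\ell=\infty$ in Setting P or $\ell\ge L'/m$ in Setting S.

### B. Proof of Theorem 1

**Lower bound.** Let $m_0=256C_0\epsilon/\zeta^2$ and $D=D_{\mathcal G}(m_0)$, and assume $D\ge1$. Let $B$ be the union of a maximal family of disjoint pairs at distance at least $D$. The remaining nodes have pairwise distances below $D$, so there are fewer than $(1-m_0)n$ of them. Thus $|B|>m_0n$. Apply (10) in Setting P with $t=\lceil D/2\rceil-1$ and $L'=L$. Any larger $m_0$ works as well; Remarks 1 and 4 use $m_0=1/2$.

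**Upper bound.** Let $m=\epsilon/(8\zeta^2)\le1/8$, and let $S$ attain $D_{\mathcal G}(m)$. The deviations $\nabla f_i-\nabla f$ sum to zero, so

$$\Big\|\frac1{|S|}\sum_{i\in S}\nabla f_i-\nabla f\Big\|^2=\frac1{|S|^2}\Big\|\sum_{i\notin S}(\nabla f_i-\nabla f)\Big\|^2\le\frac{m\zeta^2}{(1-m)^2}\le\frac\epsilon4.$$

Take $K=\lceil8L\Delta/\epsilon\rceil$ and $\beta=1+\lfloor8\sigma^2/(n\epsilon)\rfloor$. The sampling variance is at most $\epsilon/4$, and Lemma 1 with $\varsigma=0$ gives accuracy $\epsilon$. Each round takes at most $2D_{\mathcal G}(m)$ communication steps. ∎

### C. Proof of Theorem 2

Part i) is (10) in Setting S.

For part ii), recursion (4) preserves $\mathbf J\mathbf y_k=\mathbf JG_k$. Hence $\bar x_{k+1}=\bar x_k-(\nabla f(\bar x_k)+e_k)/L$, where $e_k$ is the average row of $\hat G_k$ minus $\nabla f(\bar x_k)$.

For a sequence $a_k$, consider the norm $(\frac1K\sum_{k<K}\mathbb E\|a_k\|^2)^{1/2}$. Let $X,Y,Z,E$ be the norms of $\ell\tilde{\mathbf x}_k/\sqrt n$, $\tilde{\mathbf y}_k/\sqrt n$, $\nabla f(\bar x_k)$ and $e_k$, respectively. Put

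$$Y_0^2=\frac{\mathbb E\|\tilde{\mathbf y}_0\|^2}{nK},\qquad \Xi=\sqrt{\frac{2L\Delta}K}+\frac\sigma{\sqrt{n\beta}}.$$

Lipschitz continuity gives $E\le X+\sigma/\sqrt{n\beta}$. With Lemma 1, both $E$ and $Z$ are at most $\Xi+X$. The triangle inequality applied to (4), with $\tilde{\mathbf x}_0=0$, gives

$$X\le\bar\rho X+\theta(Y+2\sigma),\qquad Y\le Y_0+\bar\rho\,(Y+2\sigma+2X)+\theta(Z+E).$$

Since $\bar\rho\le\theta\le1/8$, it follows that

$$X\le\tfrac87\theta(Y+2\sigma),\qquad Y\le\tfrac87Y_0+\tfrac17(2\sigma+4X+2\Xi).$$

Substitution yields $45X\le\theta(64Y_0+128\sigma)+2\Xi$. Inserting this into $Z\le\Xi+X$ proves (6). ∎

### D. Proof of Corollary 1

**Upper bound.** By Lemma 6, the diameter is $\mathcal O(\sqrt\chi\log(n/\sqrt\chi))$. Trimmed SGD with $S=\mathcal V$ gives the bound with $n/\sqrt\chi$ in place of $\kappa$.

For finite $\ell$, initialize $\mathbf y_0=\mathbf JG_0$ by one exact averaging. Its cost is absorbed because $L\Delta/\epsilon\ge\log n$. Run FlexGT with exact gradients, $K=\lceil4L\Delta/\epsilon\rceil$ and $\alpha=\lceil\sqrt\chi\ln(16\ell/L)\rceil$. By (3) and (6), it reaches accuracy $\epsilon$ in $2\alpha K$ further steps.

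**Lower bound.** Choose a sufficiently large even $k=\Theta(\kappa)$ with $3k\sqrt\chi\le n$, and take the graph of Lemma 6. In case i), apply Theorem 1 and the bound on $D_{\mathcal G}(1/2)$. In case ii), apply Theorem 2(i) with $m=1/(3k)$, for which $L'\ge cL$. ∎

### E. Proof of Theorem 3

Suppose first that $f_i$ is smooth. Since $L\mathbf I-\nabla^2f_i\succeq0$, we have $\|\nabla^2f_i\|_2\le L+\operatorname{tr}(L\mathbf I-\nabla^2f_i)$. Gaussian integration by parts then gives, for every $x$,

$$\mathbb E\|\nabla^2f_i(x+\nu)\|_2\le L+Lp-\varsigma^{-2}\,\mathbb E\langle\nabla f_i(x+\nu),\nu\rangle\le2Lp+\frac{M\sqrt p}{\varsigma}\le\frac{4LpM}{\sqrt\epsilon}.$$

Integrate along a segment, and use that gradient differences are at most $2M$:

$$\mathbb E\|\nabla f_i(x+\nu)-\nabla f_i(x'+\nu)\|^2\le\frac{8LpM^2}{\sqrt\epsilon}\,\|x-x'\|.\tag{11}$$

Mollification preserves (2) and the constant $M$, so (11) extends to every admissible $f_i$ by dominated convergence.

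The perturbation is common to all nodes and creates no disagreement. Hence (5) gives $(\mathbb E\|\tilde{\mathbf x}_k\|^2/n)^{1/2}\le2\bar\rho(M+\sigma)/L$. The averages follow the recursion of Lemma 1. By (11), (3) and the choice of $\alpha$,

$$\mathbb E\|e_k\|^2\le\frac{\sigma^2}{n\beta}+\frac{16\bar\rho\,p\,(M+\sigma)^3}{\sqrt\epsilon}\le\frac\epsilon2.$$

The other two terms in Lemma 1 are at most $\epsilon/4$ each. ∎

## V. Examples

The examples are analytical; no numerical experiments are reported.

### A. A Mixture Model

Consider an observation $a$ from the equal mixture of $\mathcal N(x,\mathbf I)$ and $\mathcal N(-x,\mathbf I)$. Its negative log-likelihood is $\frac12\|x\|^2-\log\cosh\langle a,x\rangle$, up to a constant. Here $L=1$ and $\ell=\max\{1,\|a\|^2-1\}$. Guarantees based on the Lipschitz constant of the gradient grow with $\|a\|^2$. By Theorem 2, for given $\Delta$, $\sigma$ and $\zeta$, this factor enters only the gossip count, and only logarithmically.

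### B. Three Topologies

Fix $\ell<\infty$ and $\zeta>0$, let $\epsilon$ be small, and put $\kappa'=\min\{n,2\ell/L\}$. Theorems 1 and 2 give the following orders.

| Graph | $\mathsf C_{\mathcal G}\big/(L\Delta/\epsilon)$ |
|---|---|
| Ring | $n$ |
| Bounded-degree expander | $\log\kappa'$ |
| Hypercube | $\sqrt{\log n\cdot\log\kappa'}$ |

For the lower bounds, use two opposite arcs of the ring. On the expander, use a set of $\Theta(n/\kappa')$ nodes and the complement of its $c\log\kappa'$-neighborhood. On the hypercube, use two opposite Hamming balls of $\Theta(n/\kappa')$ nodes.

The upper bounds follow from exact averaging or from (3), except on the hypercube with $n=2^b$. There, for $2^{-b}\le\bar\rho\le1/3$, some polynomial $P$ of degree $\mathcal O(\sqrt{b\log(1/\bar\rho)})$ has $P(0)=1$ and $|P(j)|\le\bar\rho$ for $j=1,\dots,b$ [17]. The Laplacian $\mathcal L$ has eigenvalues $0,2,\dots,2b$, so we take $\bar W=P(\mathcal L/2)$ in Theorem 2(ii).

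## VI. Conclusions

The descent inequality suffices for decentralized optimization with the computation of centralized minibatch SGD. The communication is then governed by a partial diameter of the graph. Dimension-free guarantees in terms of the spectral gap need a lower curvature bound, and their optimal dependence on it is logarithmic.

One regime remains open. For finite $\ell$ and $\epsilon\ll\zeta^2\ll\kappa\epsilon$, our bounds need not match, because the negative curvature of the instance behind Theorem 1 grows with the query budget.

## Appendix

**Lemma 5 (Hidden minimum).** *For $\eta\in(0,1]$ and an integer $J\ge1$, there is a random convex, differentiable, $1$-Lipschitz function $\vartheta:\mathbb R\to[0,\infty)$ with $\vartheta(z)=|z|$ for $|z|\ge\eta$ and the following property. Any procedure making $J$ adaptive queries of $(\vartheta,\vartheta')$ queries a point with $|\vartheta'|<1/2$ with probability at most $\eta$.*

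*Proof.* Let $\lambda=\eta/(13J^2)$ and $a_0=0$. Let the increments $a_j-a_{j-1}$ be independent and uniform on $[-\lambda^j,\lambda^j]$. For $0\le j\le J$, put

$$\psi_j(z)=\Big(1-\frac j{2J}\Big)|z-a_j|+2\sum_{i=1}^j\lambda^i,\qquad I_j=\{z:|z-a_j|\le13J\lambda^{j+1}\}.$$

The intervals $I_j$ are nested. Let $\vartheta(z)$ be the average of $\max_j\psi_j$ over $[z-\lambda^{J+1},z+\lambda^{J+1}]$. For $l>j$,

$$\psi_l(z)-\psi_j(z)\le6\lambda^{j+1}-\frac{|z-a_j|}{2J}.$$

Outside $I_j$, the values of $\vartheta$ and $\vartheta'$ are therefore determined by $a_1,\dots,a_j$. In particular, $\vartheta(z)=|z|$ outside $I_0\subseteq[-\eta,\eta]$.

Since $\psi_j(a_J)\le\psi_J(a_J)$ for all $j$, the function $\max_j\psi_j$ is minimized at $a_J$. All its slopes have magnitude at least $1/2$, so $|\vartheta'|\ge1/2$ outside $I_J$.

Suppose the $i$th query avoids $I_i$ for each $i<j$. Given the seed, this event and the $j$th query are determined by $a_1,\dots,a_{j-1}$. That query then falls in $I_j$ with probability at most $13J\lambda$. Summing over $j$ gives $13J^2\lambda=\eta$. ∎

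**Lemma 6 (Distances and the spectral gap).** *Under Assumption 4 with $n\ge\sqrt\chi$, the diameter is at most $\sqrt\chi\,(4+\ln(2n/\sqrt\chi))$. Conversely, let $k$ be even and sufficiently large, with $3k\sqrt\chi\le n$. Some $n$-node graph satisfying Assumption 4 has $D_{\mathcal G}(1/2)\ge c\sqrt\chi\log k$. It also contains two sets of at least $n/(3k)$ nodes at distance at least $c\sqrt\chi\log k$.*

*Proof.* Let $r=\lceil\sqrt\chi\rceil$. The first claim uses the polynomial argument of [18]. If the diameter $D$ exceeds $2r$, take the first and last $r$ nodes of a shortest path of length $D$. With $\alpha=D-2r$, the matrix $\bar W$ vanishes between these sets. Testing $\bar W-\mathbf J$ on their indicators gives $r/n\le2e^{-\alpha/\sqrt\chi}$, which proves the bound.

For the converse, take a cubic graph on $k$ vertices with second adjacency eigenvalue at most $2.9$. Such graphs exist for all large even $k$ [19]. Replace each edge by a path of $r$ edges. The result has $n_0\in[kr,3kr/2]$ vertices.

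For a function $\phi$ on this graph, let $\mathcal D(\phi)$ be the sum of squared differences across edges. Let $\phi_0$ be the mean of $\phi$ over the $k$ original vertices. Cauchy–Schwarz along the paths and the spectral gap of the cubic graph give

$$\sum_v(\phi_v-\phi_0)^2\le Cr\sum_{v\text{ original}}(\phi_v-\phi_0)^2+Cr^2\mathcal D(\phi)\le Cr^2\mathcal D(\phi).$$

Next replace every vertex by a class of $b=\lfloor n/n_0\rfloor$ or $b+1$ nodes, for a total of $n$. Join nodes whose classes are equal or adjacent. Apply the last inequality to independent random representatives of the classes. With $\mathcal D$ now taken on the new graph, this gives

$$\sum_{i,j}(\phi_i-\phi_j)^2\le Cn_0r^2\mathcal D(\phi).$$

The new Laplacian $\mathcal L$ thus has spectral gap at least $cb/r^2$, and all degrees are at most $8b$. For a large absolute constant $j_0$, the matrix $W=(\mathbf I-\mathcal L/(16b))^{j_0}$ satisfies Assumption 4. Passing to its support graph divides distances by at most $j_0$.

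Each subdivided edge carries a fraction between $1/(3k)$ and $4/k$ of the nodes. Before taking the power, its neighborhood of radius $\frac r2\log_2k$ meets only $\mathcal O(\sqrt k)$ subdivided edges. For large $k$, this neighborhood contains fewer than half of the nodes and misses some subdivided edge entirely. Both claims follow. ∎

## References

[1] Y. Huang, J. Xu, L. Chai, J. Chen, and K. H. Johansson, "Pareto-optimal trade-offs between communication and computation with flexible gradient tracking," arXiv:2509.18129, 2025.

[2] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[3] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Trans. Signal Process.*, 2019.

[4] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

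[5] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," *NeurIPS*, 2022.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[8] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," *NeurIPS*, 2022.

[9] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[10] M. Hong, S. Zeng, J. Zhang, and H. Sun, "On the divergence of decentralized non-convex optimization," arXiv:2006.11662, 2020.

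[11] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," arXiv:2005.00797, 2020.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[14] G. Kornowski and O. Shamir, "On the complexity of finding small subgradients in nonsmooth optimization," arXiv preprint, 2022.

[15] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[16] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.

[17] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," *FOCS*, 1999.

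[18] F. R. K. Chung, V. Faber, and T. A. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, 1994.

[19] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, 2008.
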